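# A Sharp Budget Threshold for Steering No-Regret Players Toward a Designated Investor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far information can replace payments in the repeated two-player investment game of Yorulmaz, Velicheti, Bastopcu and Başar, when joint investment is unprofitable on average. A mediator wants a designated player to invest alone. She may send private signals, make bounded payments, and adapt both to the history. The players may behave arbitrarily, and may coordinate, provided that their expected regret on each signal is at most $R$ over $T$ rounds. We show that the optimal worst-case directness gap has a sharp threshold in the expected total budget. For fixed $\xi\in(0,1)$, a budget of $(1+\xi)R$ gives the gap $\Theta(R/T)$. A budget of $(1-\xi)R$ gives only $\Theta((R/T)^{1/(2n+1)})$, which is also attainable with no payments. Here $n$ is an explicit integer determined by the game, and every $n\ge2$ occurs. We also find the optimal trade-off between budget and gap, up to constants, when the regret on a signal scales with the square root of its frequency.

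## I. Introduction

A mediator who wants to change the behavior of learning agents can pay them or choose what they know. Since payments are costly, it matters how much of the budget can be saved through information, and how much slower steering becomes as a result.

Yorulmaz, Velicheti, Bastopcu and Başar [1] study these two instruments in a two-player investment game with public signals. They show that when joint investment is unprofitable on average, information cannot induce it, even with sublinear payments. With payments linear in $T$, they bound the fraction of rounds that miss the target, called the directness gap, by $O(T^{-1/2})$. An initial information phase then improves the constant in this bound by lowering the players' regret bound. They leave asymptotic improvements through information design to future work.

We consider the games behind their impossibility result. In these games, the only pure targets that can be reached with sublinear payments are the two in which one player invests alone. Public signals alone cannot select between them. We show that private signals can, and we determine how fast.

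Table I gives the results. The integer $n=\lceil 1/V\rceil$ is determined by the largest probability $V$ with which one player can be persuaded to invest alongside the other. The upper bounds use stationary schemes whose number of signals does not grow with $T$. The lower bounds hold for adaptive mediators with any finite signal sets.

**Table I.** Optimal worst-case directness gap, up to constants, for the target in which player 1 invests alone.

| Expected regret on each signal | Expected total budget $Q$ | Optimal gap | Result |
|---|---|---|---|
| at most $R$ | $0\le Q\le(1-\xi)R$ | $(R/T)^{1/(2n+1)}$ | Thm. 3 |
| at most $R$ | $Q\ge(1+\xi)R$ | $R/T$ | Thm. 3 |
| at most $R\sqrt{\text{frequency}}$ | $0\le Q\le R$ | $\min\{(R/T)^{1/(2n+1)},\ (R/T)(R/Q)^{4n}\}$ | Thm. 4 |
| at most $R\sqrt{\text{frequency}}$ | $Q\ge R$ | $R/T$ | Thm. 4 |

For $R=\Theta(\sqrt T)$, a budget of order $\sqrt T$ is therefore necessary and sufficient for the rate $T^{-1/2}$. Information alone gives exactly $T^{-1/(4n+2)}$, so every sufficiently slow polynomial rate is a lower bound in some game with two actions and two states. A warm start that changes the constant in $R$ cannot change these exponents. The lower bounds apply to all guarantees that rely only on the regret bound, which is the type of guarantee given in [1]. They do not describe the trajectory of a particular algorithm such as EXP3.P.

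The steering problem is due to Zhang et al. [2]. Building on the off-path payments of [3], they obtain gap and average payment $O(T^{-1/4})$ for pure equilibria, and show that a constant total budget can be insufficient. For a strict equilibrium, off-path payments readily give gap $O(R/T)$ with budget $O(R)$. Our contribution in that regime is the optimal constant in the budget. Steering in unknown games is treated in [4], [5], and our two regret conditions are versions in expectation of those used there. For a single learning receiver, Lin and Chen [6] show that the worst-case loss in persuasion is $\Theta(\sqrt{R/T})$. To our knowledge, neither the sharp budget threshold nor the sequence of optimal exponents has appeared before.

Our schemes use contagion through private signals. This idea goes back to Rubinstein [7] and was developed for information design with exactly rational players in [8]–[10]. Wu, Xu and Yao [11] showed, in specific games, that regret can be amplified at each step of iterated dominance. Our lower bound shows that no choice of information avoids this amplification. It reads dual multipliers as Markov transition rates, following [12], [13], and uses a potential function to constrain all information structures, as Ui [14] does. The new step is to run the Markov dynamics with the two players' clocks out of step, which forces $2n$ separated time scales.

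## II. Problem Formulation

The state $\theta\in\{G,B\}$ equals $G$ with probability $\psi\in(0,1)$. Each player either invests ($I$, coded as 1) or does not ($N$, coded as 0). The payoffs $u_i$ are those of [1], with $z>0$ and $y_B<0<y_G$:

| | Player 2: $I$ | Player 2: $N$ |
|---|---|---|
| Player 1: $I$ | $(z+y_\theta,\ z+y_\theta)$ | $(z,0)$ |
| Player 1: $N$ | $(0,z)$ | $(0,0)$ |

Throughout, joint investment is unprofitable on average:
$$z+\psi y_G+(1-\psi)y_B<0. \tag{1}$$
Define
$$V=\frac{\psi(y_G-y_B)}{|z+y_B|}\in(0,1),\qquad n=\lceil 1/V\rceil\ge2. \tag{2}$$
The number $V$ is the persuasion value of [15] for a player who knows that the other invests.

Fix a payment cap $P\ge|y_B|$. The mediator knows the game, $T$ and $R$, and chooses finite signal sets $S_1,S_2$. Round $t$ proceeds as follows.

1. Given the history, the mediator announces a *scheme*. It consists of a signaling policy $\pi_t(s_1,s_2\mid\theta)$ and payments $\nu_{i,t}(a_1,a_2,s_1,s_2,\theta)\in[0,P]$.
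2. Each player chooses a *plan*, which is a map from $S_i$ to $\{0,1\}$. Plans may depend on the history, the scheme and shared randomness.
3. A fresh state and signals $(s_1^t,s_2^t)$ are drawn. Player $i$ takes the action $a_i^t$ that its plan assigns to $s_i^t$, and receives $v_i^t=u_i+\nu_{i,t}$.

**Definition 1.** Let $T_i(s)$ be the expected number of rounds in which player $i$ receives $s$, and let
$$\operatorname{Reg}(i,s,a)=\mathbb E\sum_{t:\,s_i^t=s}\big[v_i^t(a,a_{-i}^t)-v_i^t(a_i^t,a_{-i}^t)\big].$$
The players satisfy the *uniform* condition (U) if $\operatorname{Reg}(i,s,a)\le R$ for all $i,s,a$. They satisfy the *frequency* condition (F) if $\operatorname{Reg}(i,s,a)\le R\sqrt{T_i(s)/T}$ for all $i,s,a$.

Condition (F) implies (U). Under a stationary scheme, players who run one copy of EXP3.P [16] per signal satisfy (U) with $R=O(\sqrt T)$. With the doubling trick they satisfy (F).

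**Definition 2.** The directness gap is $\delta(T)=\frac1T\sum_t\mathbf 1\{a^t\ne(I,N)\}$. A mediator has *budget* $Q$ under (U) if her expected total payment is at most $Q$ against all players satisfying (U). We write $\delta_U(Q)$ for the infimum, over such mediators, of the supremum of $\mathbb E\,\delta(T)$ over such players. We define $\delta_F(Q)$ in the same way.

We divide payoffs, $P$, $Q$ and $R$ by $z$, so that $z=1$, and assume $\varepsilon:=R/T\in(0,1]$. Put
$$w=-y_\theta,\qquad b=-y_B,\qquad g=y_G,\qquad \bar w=\mathbb E w .$$
Then $u_i=a_i(1-wa_{-i})$ and $1<\bar w<b$. Moreover, $(b-1)V=b-\bar w=\psi(b+g)$.

Positive constants $c,C$, and those implied by $\asymp$, depend only on the game, $P$ and $\xi$. They may change from line to line. They never depend on $T$, $R$, $Q$ or the signal sets.

The next proposition explains our choice of target and of private signals.

**Proposition 1.** (a) With public signals and no payments, there are players with no positive regret who never play $(I,N)$. (b) If the target is replaced by $(I,I)$ or $(N,N)$, there are players with no positive regret against whom the expected gap and the expected payment per round sum to at least $c$.

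*Proof.* (a) Let the players choose $(N,I)$ when the posterior mean of $w$ is at least 1, and $(I,I)$ otherwise. This is an equilibrium of each round.

(b) Let them play an equilibrium of each round. Write $\delta$ and $\bar p$ for the two quantities. For the target $(I,I)$, player 1 earns at most $1-\bar w+C\delta+\bar p$ per round, while never investing earns at least 0. For $(N,N)$, it earns at most $C\delta+\bar p$, while always investing earns at least $1-C\delta$. ∎

## III. Steering No-Regret Players with Private Signals

The schemes in this section are stationary. We describe a signaling policy by listing signal pairs, each with a probability $q$ and a conditional mean $\omega\in[-g,b]$ of $w$. Any list whose means average to $\bar w$ is feasible: let each pair occur together with state $G$ with probability $q(b-\omega)/(b+g)$.

Signals are integers, odd for player 1 and even for player 2. Let $e_k=1$ if the plan assigns the non-target action to signal $k$, and $e_k=0$ otherwise. Put $D_k=\frac1T\mathbb E\sum_te_k^t$.

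Let $d_k$ be the advantage of the target action at signal $k$, given the opponent's plan and weighted by the probability of $k$. Before payments, a pair $\{k,j\}$ contributes to $d_k$ the amount
$$q(1-\omega e_j)\quad(k\text{ odd}),\qquad q(\omega-1-\omega e_j)\quad(k\text{ even}). \tag{3}$$

A *link* of strength $f$ and mean $\beta>1$ is a pair $\{k,k+1\}$ with conditional mean $\beta$ and weight $q=f/(\beta-1)$ if $k$ is odd, or $q=f$ if $k$ is even. By (3), it contributes at least $-f$ to $d_k$, and exactly $f-\beta qe_k$ to $d_{k+1}$.

**Lemma 1.** Suppose that $d_k\ge\gamma-\gamma'e_{k-1}$ for all plans, where $\gamma>0$ and $\gamma'\ge0$. Under (U),
$$\gamma D_k\le\varepsilon+\gamma'D_{k-1}.$$
Under (F), $\varepsilon$ may be multiplied by the square root of the probability of signal $k$.

*Proof.* Plans are chosen before the state and signals are drawn. The regret at signal $k$ against its target action is therefore $\mathbb E\sum_te_k^td_k^t\ge T(\gamma D_k-\gamma'D_{k-1})$. ∎

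Our first scheme arranges $2n$ signals in a ring and attaches two rare signals to it.

**Theorem 1.** We have $\delta_F(0)\le\delta_U(0)\le C\varepsilon^{1/(2n+1)}$. For $0<Q\le R$, we also have $\delta_F(Q)\le C\varepsilon(R/Q)^{4n}$.

*Proof.* Let $\kappa\in(0,1]$, $\beta\in[\bar w,b]$ and $H=2n^2\bar w/(\bar w-1)$. Use the signals $-1,0,\dots,2n$ with the following pairs:

- for $1\le k<2n$, a link $\{k,k+1\}$ of mean $\beta$ and strength $f_k=1+(2n-k)\kappa$;
- the pair $\{1,2n\}$, of weight 1 and mean 0;
- the pair $\{0,1\}$, of weight $2n\kappa$ and mean 0;
- the pair $\{-1,0\}$, of weight $H\kappa$ and mean $\beta$.

Probabilities are the weights divided by their sum $Z\in[1,C]$. The means average to $\beta(1-(1+2n\kappa)/Z)$, which is below $\bar w$ at $\beta=\bar w$. At $\beta=b$,
$$Z\ge\frac n{b-1}+n+H\kappa\ge(1+2n\kappa)\frac{nb}{b-1},$$
so the average is at least $b-(b-1)/n\ge b-(b-1)V=\bar w$. By continuity, some $\beta$ makes the list feasible. Fix it.

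The two pairs of mean 0 contribute $1+2n\kappa$ to $Zd_1$. The pair $\{1,2n\}$ contributes $-1$ to $Zd_{2n}$. Hence
$$Zd_1\ge\kappa,\qquad Zd_k\ge\kappa-Ce_{k-1}\quad(2\le k\le2n).$$
Lemma 1 and induction give
$$D_k\le C\varepsilon\kappa^{-k}\qquad(1\le k\le2n). \tag{4}$$
The signals $-1$ and $0$ have probability at most $C\kappa$. Without payments, therefore, $\mathbb E\,\delta(T)\le C(\kappa+\varepsilon\kappa^{-2n})$. Taking $\kappa=\varepsilon^{1/(2n+1)}$ proves the first claim.

For the second claim, pay player 1 the amount $\beta\le P$ when the signals are $(-1,0)$ and both players invest. This leaves (4) unchanged. Since $H(\beta-1)\ge2n+1$, we now have
$$Zd_{-1}=H\kappa,\qquad Zd_0=H\kappa(\beta-1-\beta e_{-1})-2n\kappa\ge\kappa-C\kappa e_{-1}.$$
Under (F), Lemma 1 gives $D_{-1},D_0\le C\varepsilon/\sqrt\kappa$. Thus $\mathbb E\,\delta(T)\le\sum_kD_k\le C\varepsilon\kappa^{-2n}$.

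A payment requires $e_0=1$, so the expected total is at most $TbH\kappa D_0\le C_1R\sqrt\kappa$ for a constant $C_1\ge1$. Take $\kappa=(Q/(C_1R))^2$. ∎

The second scheme starts the contagion at a posterior where joint investment almost breaks even. There, one unit of regret can extract only slightly more than one unit of payment.

**Theorem 2.** For every $\xi\in(0,1)$, we have $\delta_U((1+\xi)R)\le C\varepsilon$.

*Proof.* Fix $\kappa\in(0,1)$ with $1+\kappa<\bar w$ and $(1+2\kappa)/(1-\kappa)\le1+\xi$. Put
$$\mu=\frac{b-\bar w}{b-1-\kappa^2}\in(0,1),\qquad L=\Big\lceil\frac{2b}{\mu\kappa^2}\Big\rceil .$$
Give the pair $\{0,1\}$ probability $\mu$ and mean $1+\kappa^2$. For $1\le k<L$, add a link $\{k,k+1\}$ of mean $b$ and strength $(L-k)h$. Choose $h>0$ so that the links have total probability $1-\mu$. The means then average to $\bar w$.

The total probability of the links is at least $hL(L-1)/(2b)$. Hence the first link has strength $(L-1)h\le2b/L\le\mu\kappa^2$.

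Pay player 2 the amount $1+\kappa\le P$ when the signals are $(1,0)$ and neither player invests. Then
$$d_0=\mu\kappa^2(1-e_1)+\mu\kappa e_1\ge\mu\kappa^2,$$
$$d_1\ge\mu(1-\kappa^2)-\mu(1+\kappa^2)e_0,\qquad d_k\ge h-be_{k-1}\quad(2\le k\le L).$$
All parameters are constants, so Lemma 1 gives $\mathbb E\,\delta(T)\le\sum_kD_k\le C\varepsilon$.

Let $X=\mathbb E\sum_te_1^t(1-e_0^t)$ and $Y=\mathbb E\sum_te_1^te_0^t$. The regret bounds at signals 0 and 1 give
$$\mu\kappa Y\le R,\qquad \mu(1-\kappa^2)X-2\mu\kappa^2Y\le R.$$
The expected total payment is thus
$$(1+\kappa)\mu X\le\frac{1+2\kappa}{1-\kappa}R\le(1+\xi)R. \qquad ∎$$

## IV. Lower Bound Framework

We first study a single round with an arbitrary scheme. A mixed profile is a point $x=(x_1,x_2)$ of $\mathcal X=[0,1]^{S_1}\times[0,1]^{S_2}$, where $x_i(s)$ is the probability of investing at $s$. Inside expectations, a function on $S_i$ is evaluated at the signal $s_i$. We call a function *biaffine* if it is affine in each of $x_1$ and $x_2$ separately.

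The probability of missing the target and the potential of the game are
$$\Gamma(x)=1-\mathbb E[x_1(1-x_2)],\qquad \Phi(x)=\mathbb E[x_1+x_2-1-wx_1x_2]. \tag{5}$$
Since $x_1+x_2-1\le x_1x_2$, we have $\Phi\le\mathbb E[(1-w)x_1x_2]$. Also, $1-w=1-b+(b+g)\mathbf 1\{\theta=G\}$. It follows that
$$\Gamma\ge\mathbb Ex_2,\qquad \Phi\le(1+g)\Gamma,\qquad \mathbb E[x_1+x_2-1]\le V-\frac{\Phi}{b-1}. \tag{6}$$

Let $p_i(x)$ be the expected payment to player $i$, and let $p=p_1+p_2$. Write $\partial_{i,s}$ for the derivative in $x_i(s)$. The one-round regret at signal $s$ against action $a$ is
$$\ell_{i,s,a}(x)=(a-x_i(s))\,\partial_{i,s}(\Phi+p_i)(x).$$
All these functions are biaffine. Given tolerances $\varepsilon_i(s)\ge0$, we call a distribution $\sigma$ over pairs of plans *admissible* if $\mathbb E_\sigma\ell_{i,s,a}\le\varepsilon_i(s)$ for all $i,s,a$.

Nonnegative *rates* $\lambda_{i,s,a}$ define trajectories $x^\tau\in\mathcal X$, $\tau\ge0$, by
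$$\dot x_i(s)=\sum_a\lambda_{i,s,a}\,(a-x_i(s)). \tag{7}$$
Put $r_i(s)=\lambda_{i,s,0}+\lambda_{i,s,1}$. Each coordinate has the form $A+A'e^{-r_i(s)\tau}$, so it is monotone. Write $\mathcal L_iF=\sum_s\dot x_i(s)\partial_{i,s}F$, so that $\dot F=\mathcal L_1F+\mathcal L_2F$.

**Lemma 2.** (a) Let $\Lambda\ge0$, and suppose that $\mathbb E_\sigma[\Gamma+\Lambda p]\le\eta$ for every admissible $\sigma$. Then there are rates with $\sum_{i,s}\varepsilon_i(s)r_i(s)\le\eta$ such that, along every trajectory,
$$\Gamma+\Lambda p\le\eta+\dot\Phi+\mathcal L_1p_1+\mathcal L_2p_2. \tag{8}$$

(b) Let $p_1',p_2'$ be the expectations of nonnegative payments that vanish unless $r_1(s_1),r_2(s_2)\le\bar r$. With $p'=p_1'+p_2'$,
$$\mathcal L_1p_1'+\mathcal L_2p_2'\le\dot p'+\bar rp'. \tag{9}$$

*Proof.* (a) Maximizing over admissible $\sigma$ is a finite linear program. It is feasible because a Nash equilibrium is admissible. Duality gives rates $\lambda$ and a number $\eta_0$ such that $\eta_0+\sum\varepsilon_i(s)r_i(s)\le\eta$ and
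$$\Gamma+\Lambda p\le\eta_0+\sum_{i,s,a}\lambda_{i,s,a}\ell_{i,s,a}$$
at every pair of plans. By biaffinity, this inequality holds on all of $\mathcal X$. At a Nash equilibrium every $\ell_{i,s,a}$ is nonpositive, so $0\le\eta_0\le\eta$. By (7), the sum on the right equals $\dot\Phi+\mathcal L_1p_1+\mathcal L_2p_2$.

(b) Both $h=x_j(s)$ and $h=1-x_j(s)$ satisfy $\dot h\ge-r_j(s)h$. Since the payments are nonnegative, $\mathcal L_jp_i'\ge-\bar rp_i'$. The left side of (9) equals $\dot p'-\mathcal L_2p_1'-\mathcal L_1p_2'$. ∎

The next lemma lets us advance one player's clock while holding the other's fixed.

**Lemma 3.** Let $F$ be biaffine and nonnegative on $\mathcal X$. For every trajectory and all $\rho_1,\rho_2\ge1$,
$$F(x_1^{\rho_1\tau},x_2^{\rho_2\tau})\le\rho_1\rho_2F(x^\tau).$$

*Proof.* Each coordinate $h$ of $x_i$ or of $1-x_i$ is nonnegative, and is either nonincreasing or concave in time. Thus $h(\rho\tau)\le\rho h(\tau)$ for $\rho>1$. Consequently, $\tilde x_i=(\rho x_i^\tau-x_i^{\rho\tau})/(\rho-1)$ lies in $[0,1]^{S_i}$, and
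$$x_i^\tau=\rho^{-1}x_i^{\rho\tau}+(1-\rho^{-1})\tilde x_i .$$
Apply affinity and nonnegativity to one player at a time. ∎

We can now prove the main estimate. The potential is zero at both $(N,I)$ and $(I,N)$. A trajectory that nearly increases the potential and joins these profiles must therefore keep it nearly constant. We show that this forces the players to move in turns, and that player 1 moves mass at most about $V$ in each turn.

**Lemma 4.** For every $\xi\in(0,1)$ there is $\alpha\in(0,1)$, depending only on $\xi$ and the game, with the following property. Let $\Lambda\ge\alpha^{-2n}$, let $p\ge0$ be biaffine, and put $\Psi=\Phi+p$. Suppose that $\mathbb Er_1\le\Lambda$ and that every trajectory satisfies
$$\Psi(x^\tau)-\Psi(x^0)\ge\int_0^\tau(\Gamma+\xi\Lambda p)(x^u)\,du-\eta\qquad(0\le\tau\le1). \tag{10}$$
Then $\eta>\alpha^2\Lambda^{-1/(2n)}$.

*Proof.* Put $\rho=\Lambda^{1/(2n)}\ge1/\alpha$, and suppose that the conclusion fails. Increasing $\eta$ preserves (10), so we may take $\eta=\alpha^2/\rho$. In this proof, the constants $C$ do not depend on $\alpha$.

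*Step 1: bounds for all trajectories.* Start a trajectory at a maximizer of $\Psi$. By (10) with $\tau=1$, there is $u\le1$ at which $\Gamma+\xi\Lambda p\le\eta$. At that time, (6) gives $\Psi(x^u)\le(1+g+1/\xi)\eta$. By (10) again, $\Psi(x^0)\le\Psi(x^u)+\eta$. Hence $\Psi\le C_0\eta$ on all of $\mathcal X$, where $C_0=2+g+1/\xi$.

It follows that every trajectory satisfies
$$\int_0^1(\Gamma+\xi\Lambda p)(x^u)\,du\le C\eta-\Phi(x^0). \tag{11}$$
Lemma 3 gives $p(x^\tau)\le4p(x^u)$ for $u\in[\tau/2,\tau]$. Averaging over this interval yields
$$p(x^\tau)\le\frac{8\,(C\eta-\Phi(x^0))}{\xi\Lambda\tau}\qquad(0<\tau\le1). \tag{12}$$

*Step 2: the trajectory from $(N,I)$.* From now on, $x^\tau$ starts at $x_1^0\equiv0$, $x_2^0\equiv1$. Then $\Phi(x^0)=0$, and $x_2^\tau$ is nonincreasing. By (6) and (11),
$$\mathbb Ex_2^\tau\le C\eta/\tau\qquad(0<\tau\le1). \tag{13}$$

Set $\tau_k=\alpha\rho^k/\Lambda\le1$ for $0\le k\le2n-1$. For $k\le2n-2$, let $\hat x$ be either $(x_1^{\tau_k},x_2^{\tau_{k+1}})$ or $(x_1^{\tau_{k+1}},x_2^{\tau_k})$.

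By (10), $\Psi(x^{\tau_k})\ge-\eta$. Lemma 3, applied to $C_0\eta-\Psi$, then gives $\Psi(\hat x)\ge-C\rho\eta=-C\alpha^2$. Applied to $p$ and combined with (12), it gives $p(\hat x)\le C\rho\eta/(\Lambda\tau_k)\le C\alpha$. Therefore
$$\Phi(\hat x)\ge-C\alpha. \tag{14}$$

*Step 3: the interaction term is almost nonnegative.* Although $w<0$ in the good state, we claim that for even $k\le2n-2$,
$$\mathbb E\big[w\,x_1^{\tau_k}x_2^{\tau_{k+1}}\big]\ge-C\alpha. \tag{15}$$
For $k=0$, this follows from $\mathbb Ex_1^{\tau_0}\le\tau_0\mathbb Er_1\le\alpha$.

For $k\ge2$, put $\chi=x_2^{\tau_{k+1}}$ and $\chi'=e^{-r_2\tau_k}\chi$. The explicit solution of (7) gives $\chi\le x_2^1+e^{-\rho r_2\tau_k}$. Hence
$$0\le\chi-\chi'\le x_2^1+r_2\tau_ke^{-\rho r_2\tau_k}\le x_2^1+1/\rho,$$
and (13) implies $\mathbb E[\chi-\chi']\le C\alpha$.

Consider a second trajectory $\tilde x$, started at $(0,1-\chi)$. Its initial potential is $-\mathbb E\chi\ge-1$. Since (7) is affine and acts separately on each coordinate,
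$$\tilde x^{\tau_k}=(x_1^{\tau_k},\,x_2^{\tau_k}-\chi').$$
As $\Lambda\tau_k\ge\alpha\rho^2\ge1/\alpha$, (12) gives $p(\tilde x^{\tau_k})\le C\alpha$. Applying (10) to $\tilde x$ and then expanding (5), we obtain
$$-\mathbb E\chi-C\alpha\le\Phi(\tilde x^{\tau_k})=\Phi(x^{\tau_k})-\mathbb E\chi'+\mathbb E[w\,x_1^{\tau_k}\chi'].$$
Since $\Phi\le C_0\eta$ and $\mathbb E|\chi-\chi'|\le C\alpha$, this proves (15).

*Step 4: counting turns.* For $0\le j<n$, put
$$A_j=\mathbb Ex_1^{\tau_{2j}},\qquad B_j=1-\mathbb Ex_2^{\tau_{2j+1}}.$$
At the profile $(x_1^{\tau_{2j}},x_2^{\tau_{2j+1}})$, equations (5), (14) and (15) give
$$B_j\le A_j+C\alpha.$$
For $j\le n-2$, at the profile $(x_1^{\tau_{2j+2}},x_2^{\tau_{2j+1}})$, equations (6) and (14) give
$$A_{j+1}\le B_j+V+C\alpha.$$
Starting from $A_0\le\alpha$, we find $B_{n-1}\le(n-1)V+C\alpha$. On the other hand, (13) gives $1-B_{n-1}\le C\eta/\tau_{2n-1}=C\alpha$. Thus
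$$1\le(n-1)V+C\alpha .$$
By (2), $(n-1)V<1$, so this is false for a sufficiently small $\alpha$. ∎

We now return to the repeated game. In each round, our players draw their plans from an admissible distribution for the announced scheme, chosen by a fixed measurable rule. Let $m_i(s)$ be the probability of signal $s$ under that scheme. With tolerances $\varepsilon$, the players satisfy (U) against every mediator. With tolerances $\varepsilon\sqrt{m_i(s)}$, they satisfy (F), by Jensen's inequality.

One such choice is to play $(N,I)$ with probability $\varepsilon/(1+g+b+P)$ and an equilibrium otherwise. Its one-round regrets are at most $\varepsilon m_i(s)$. Hence, for every $Q$,
$$\delta_U(Q)\ge c\varepsilon,\qquad\delta_F(Q)\ge c\varepsilon. \tag{16}$$

**Theorem 3.** Assume (1), $P\ge|y_B|$ and $0<\varepsilon\le1$. For every $\xi\in(0,1)$,
$$\delta_U(Q)\asymp\begin{cases}\varepsilon^{1/(2n+1)},&0\le Q\le(1-\xi)R,\\ \varepsilon,&Q\ge(1+\xi)R.\end{cases}$$

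*Proof.* By Theorems 1 and 2 and (16), only the first lower bound remains. Take $\alpha$ from Lemma 4 with parameter $\xi/2$, and put $\Lambda=(\alpha^2/\varepsilon)^{2n/(2n+1)}$. Then
$$\Lambda\varepsilon=\alpha^2\Lambda^{-1/(2n)}\asymp\varepsilon^{1/(2n+1)}.$$
If $\Lambda<\alpha^{-2n}$, then $\varepsilon$ is bounded below by a constant and (16) suffices.

Otherwise, use tolerances $\varepsilon$ and put $\eta=(1-\xi/2)\Lambda\varepsilon$. We claim that every scheme has an admissible $\sigma$ with $\mathbb E_\sigma[\Gamma+\Lambda p]>\eta$.

If not, Lemma 2(a) gives rates with $r_i(s)\le(1-\xi/2)\Lambda$ for all $i,s$. By (8) and (9),
$$\frac d{d\tau}(\Phi+p)\ge\Gamma+\frac\xi2\Lambda p-\eta.$$
Integrating gives (10) with parameter $\xi/2$. Since $\eta\le\alpha^2\Lambda^{-1/(2n)}$, this contradicts Lemma 4.

Let the players use such a $\sigma$ in every round. Averaging over rounds gives
$$\mathbb E\,\delta(T)\ge\eta-\frac{\Lambda Q}T\ge\frac\xi2\Lambda\varepsilon. \qquad ∎$$

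Under (F), payments attached to rare signals are cheaper, because the players have less regret to spend on those signals. The next theorem measures this saving.

**Theorem 4.** Assume (1), $P\ge|y_B|$ and $0<\varepsilon\le1$. For $0\le Q\le R$,
$$\delta_F(Q)\asymp\min\big\{\varepsilon^{1/(2n+1)},\ \varepsilon(R/Q)^{4n}\big\},$$
where $R/0=\infty$. For $Q\ge R$, we have $\delta_F(Q)\asymp\varepsilon$.

*Proof.* Theorem 1 and (16) give the upper bounds and the case $Q\ge R$. For $Q\le R$, let
$$\phi=\max\{Q/R,\ \varepsilon^{1/(4n+2)}\}\le1 .$$
The claimed order is $\varepsilon\phi^{-4n}$, which is at most $\phi^2$. Take $\alpha$ from Lemma 4 with parameter $1/4$, and set
$$\Lambda=\Big(\frac{\alpha^2}{(1+32P)\phi^2}\Big)^{2n},\qquad\Lambda'=\frac\Lambda{2\phi},\qquad\eta=\Lambda\varepsilon\le\phi^2 .$$
If $\Lambda<\alpha^{-2n}$, then $\phi$ is bounded below by a constant and (16) suffices.

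Otherwise, use tolerances $\varepsilon\sqrt{m_i(s)}$. We claim that every scheme has an admissible $\sigma$ with $\mathbb E_\sigma[\Gamma+\Lambda'p]>\eta$.

If not, Lemma 2(a) gives rates satisfying (8) with $\Lambda'$ in place of $\Lambda$, and
$$\sum_{i,s}\sqrt{m_i(s)}\,r_i(s)\le\Lambda .$$
In particular, $\mathbb Er_1\le\Lambda$. Call a signal *fast* if $r_i(s)>\Lambda'/2$. The sum of $\sqrt{m_i(s)}$ over fast signals is at most $4\phi$. The event $\mathcal F$ that some player receives a fast signal therefore has probability at most $16\phi^2$.

Write $p_i=p_i'+p_i''$, where $p_i''$ counts the payments made on $\mathcal F$. Then $|\partial_{i,s}p_i''|\le P\Pr(s_i=s,\mathcal F)$. Each coordinate of a trajectory has total variation at most 1, so
$$\int_0^\tau(\mathcal L_1p_1''+\mathcal L_2p_2'')\,du\le32P\phi^2 .$$
Apply (9) to $p'$ with $\bar r=\Lambda'/2$, and integrate (8). Since $\Lambda'/2\ge\Lambda/4$, we obtain (10) for $\Psi=\Phi+p'$, with parameter $1/4$ and error
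$$\eta+32P\phi^2\le(1+32P)\phi^2=\alpha^2\Lambda^{-1/(2n)} .$$
This contradicts Lemma 4 and proves the claim.

Players who use such a $\sigma$ in every round force
$$\mathbb E\,\delta(T)\ge\eta-\Lambda'\phi\varepsilon=\eta/2\ge c\,\varepsilon\phi^{-4n}. \qquad ∎$$

## V. Numerical Example

Take $z=1$, $y_G=1$ and $y_B=-3$. Condition (1) is $\psi<1/2$, and $V=2\psi$. Thus every $n\ge2$ occurs as the prior varies.

At $\psi=1/4$ we have $n=2$. As $\kappa\to0$, the ring of Theorem 1 sends the pairs $\{1,2\}$, $\{2,3\}$, $\{3,4\}$ and $\{1,4\}$ with probabilities $1/6$, $1/3$, $1/6$ and $1/3$. The good state occurs only with the last pair.

Let $R=\sqrt T$. Under (U), the optimal gap is $\Theta(T^{-1/10})$ for every budget from 0 to $0.99\sqrt T$, and $\Theta(T^{-1/2})$ at budget $1.01\sqrt T$. Under (F), payments begin to improve the rate only above budgets of order $T^{9/20}$. If the prior is lowered to any $\psi\in[1/6,1/4)$, the rate without payments becomes $\Theta(T^{-1/14})$.

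## VI. Conclusion

We have determined the optimal worst-case directness gap for selecting a sole investor when joint investment is unprofitable on average. Private information alone succeeds, at a rate whose exponent is set by the persuasion value of the game. Under a uniform regret bound, payments do not improve that rate until the budget approaches the regret bound, and a slightly larger budget gives the best possible rate. The behavior at budgets $(1+o(1))R$ remains open, as does the optimal rate for players known to run a specific algorithm.

## References

[1] A. E. Yorulmaz, R. K. Velicheti, M. Bastopcu, and T. Başar, "A soft inducement framework for incentive-aided steering of no-regret players," arXiv:2508.21672, 2025.

[2] B. H. Zhang, G. Farina, I. Anagnostides, F. Cacciamani, S. McAleer, A. Haupt, A. Celli, N. Gatti, V. Conitzer, and T. Sandholm, "Steering no-regret learners to a desired equilibrium," arXiv:2306.05221, 2023.

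[3] D. Monderer and M. Tennenholtz, "k-Implementation," *Journal of Artificial Intelligence Research*, vol. 21, 2004.

[4] B. H. Zhang, T. Lin, Y. Chen, and T. Sandholm, "Learning a game by paying the agents," arXiv:2503.01976, 2025.

[5] A. E. Yorulmaz and T. Başar, "Learning and steering in incomplete-information games," arXiv:2611.07589, 2026.

[6] T. Lin and Y. Chen, "Generalized principal-agent problem with a learning agent," arXiv:2402.09721, 2024.

[7] A. Rubinstein, "The electronic mail game: Strategic behavior under 'almost common knowledge'," *American Economic Review*, vol. 79, 1989.

[8] L. Mathevet, J. Perego, and I. Taneva, "On information design in games," *Journal of Political Economy*, vol. 128, 2020.

[9] S. Morris, D. Oyama, and S. Takahashi, "Implementation via information design in binary-action supermodular games," *Econometrica*, vol. 92, 2024.

[10] M. Halac, E. Lipnowski, and D. Rappoport, "Addressing strategic uncertainty with incentives and information," *AEA Papers and Proceedings*, vol. 112, 2022.

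[11] J. Wu, H. Xu, and F. Yao, "Multi-agent learning for iterative dominance elimination: Formal barriers and new algorithms," *Conference on Learning Theory*, 2022, arXiv:2111.05486.

[12] S. Hart and D. Schmeidler, "Existence of correlated equilibria," *Mathematics of Operations Research*, vol. 14, 1989.

[13] R. B. Myerson, "Dual reduction and elementary games," *Games and Economic Behavior*, vol. 21, 1997.

[14] T. Ui, "Robust equilibria of potential games," *Econometrica*, vol. 69, 2001.

[15] E. Kamenica and M. Gentzkow, "Bayesian persuasion," *American Economic Review*, vol. 101, 2011.

[16] S. Bubeck and N. Cesa-Bianchi, "Regret analysis of stochastic and nonstochastic multi-armed bandit problems," *Foundations and Trends in Machine Learning*, vol. 5, 2012.
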